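# Block Thresholding for Near-Best Sparse Approximations in Gabor Frames and Filter Banks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A sparse approximation describes a signal by a few atoms from a redundant dictionary. Iterative hard thresholding works on the $L_0$ cost functions themselves, but it stops at local minima. The known global guarantees require incoherence or a restricted isometry property, which redundant time-frequency dictionaries lack. We show that in localised dictionaries, a coefficient vector that cannot be improved on any small block of neighbouring atoms is almost a global minimum, whatever the signal. For every oversampled Gabor frame with Gaussian window, this gives a polynomial time approximation scheme. For fixed $\varepsilon$, it finds at most $(1+\varepsilon)M$ atoms whose error is at most $1+\varepsilon$ times the best $M$-term error, plus $\delta$. The time is polynomial in the signal length and $1/\delta$, and nothing is assumed about the separation of the optimal atoms or the size of their coefficients. For finite filter banks, the $L_0$ regularised cost can be minimised to within a factor $1+\varepsilon$ in linear time. We also prove that exact minimisation is NP-hard in each fixed Gaussian Gabor frame.

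*Keywords and Phrases.* Sparse Approximations, Hard Thresholding, Gabor Frames, Approximation Schemes, Partial Balayage.

## 1. Introduction

Sounds and images are often coded, denoised and separated by writing them as

$$x=\sum_i y_i\phi_i+e=\Phi y+e,$$

with few non-zero coefficients $y_i$ and a small error $e$. Common dictionaries $\{\phi_i\}$ are Gabor frames, unions of local cosine bases and complex wavelets [2, 3]. Their neighbouring atoms are strongly correlated, and large groups of them are almost linearly dependent. This paper shows that near-best approximations in such dictionaries can nevertheless be computed in polynomial time.

Norms without a subscript are Hilbert space norms, and $\|y\|_0$ counts non-zero entries. Approximations always have finitely many terms. Positive constants $C,c$ may change from line to line. They depend only on the data in the two definitions below, and never on the signal or on the number of atoms. Constants $C_\varepsilon$ also depend on $\varepsilon$.

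### 1.1 Dictionary Properties

**Definition 1 (Localised dictionary).** Let $\|\phi_i\|\le1$. Give each index a position in $\mathbb R^d$, with at most $C$ indices in any unit cube, and write $|i-j|$ for the distance between positions. Suppose there are dual atoms $\psi_i$ with $f=\sum_i\langle f,\psi_i\rangle\phi_i$ for every signal $f$. Consider

$$|\langle\phi_j,\phi_i\rangle|+|\langle\phi_j,\psi_i\rangle|+|\langle\psi_j,\psi_i\rangle|.$$

The dictionary is *compactly localised* if this vanishes for $|i-j|>C$. It is *exponentially localised* if this is at most $Ce^{-c|i-j|}$.

Every perfect reconstruction filter bank with finite filters is compactly localised. Examples are unions of local cosine bases with fixed windows, and undecimated or dual-tree wavelet transforms of fixed depth. We write $P_{ij}=\langle\phi_j,\psi_i\rangle$, so that $\Phi P=\Phi$.

**Definition 2 (Gabor frame).** For $w=a+ib\in\mathbb C$ put $\phi_w(t)=2^{1/4}e^{-\pi(t-a)^2+2\pi ibt}$. In this paper, a *Gabor frame* is a family $\{\phi_w:w\in\Lambda\}$, where $\Lambda$ is any lattice of density greater than one.

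We use the identities [4]

$$|\langle\phi_w,\phi_\zeta\rangle|=e^{-\pi|w-\zeta|^2/2},\qquad \langle f,g\rangle=\int_{\mathbb C}\langle f,\phi_\zeta\rangle\langle\phi_\zeta,g\rangle\,d\zeta, \tag{1.1}$$

where $d\zeta$ is area measure. Every Gabor frame has dual atoms, built from a Weierstrass function [5], that satisfy

$$|\langle\phi_\zeta,\psi_w\rangle|\le Ce^{-c|\zeta-w|^2}\qquad(\zeta\in\mathbb C,\ w\in\Lambda). \tag{1.2}$$

By (1.1), all three inner products in Definition 1 then have Gaussian decay.

### 1.2 Problem Formulation

We study the two problems of Blumensath and Davies [1]. The *$L_0$ regularised problem* is to minimise

$$\|x-\Phi y\|^2+\lambda\|y\|_0. \tag{1.3}$$

The *$M$-sparse problem* is to attain

$$\sigma_M(x)=\inf\{\|x-\Phi y\|:\|y\|_0\le M\}. \tag{1.4}$$

The algorithms in [1] descend on these costs to local minima. The authors observe that the quality of these minima depends heavily on the initialisation.

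When the dictionary is part of the input, sparse approximation is NP-hard [6, 7] and hard to approximate [8]. Near-best approximations can be found under incoherence [9] or restricted isometry [10, 11]. More generally, $O(\kappa M)$ atoms suffice, where $\kappa$ is a restricted condition number [12]. There is conditional evidence that this dependence on $\kappa$ is essentially unavoidable [13]. In a Gabor frame, $\kappa$ grows exponentially with $M$.

Fewer results exploit the structure of the dictionary. Thresholding gives approximation rates over smoothness classes [14], which do not compare with the optimum for an individual signal. Very sparse exact representations by spikes and sines can be found algebraically [15]. An approximation scheme is known for quadratic problems with indicator variables and a banded positive definite matrix [16]. Local combinatorial search on (1.3) works well in experiments [17]. We know of no earlier approximation scheme for a redundant Gabor frame, nor of a hardness proof for one.

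### 1.3 Paper Overview

Section 2 studies a block version of hard thresholding for problem (1.3).

- Its fixed points are almost global minima in localised dictionaries (Theorem 1).
- Any sum of $M$ Gabor atoms is close to a sum of $(1+\varepsilon)M$ atoms with polynomially bounded coefficients (Theorem 2).
- Problem (1.3) can be solved to within a factor $1+\varepsilon$, in polynomial time for Gabor frames and in linear time for filter banks (Theorems 3 and 4).

Sections 3 and 4 complete the picture for Gabor frames.

- Problem (1.4) has a polynomial time scheme that uses $(1+\varepsilon)M$ atoms (Theorem 5).
- Both problems are NP-hard in every fixed Gabor frame, even at inverse polynomial accuracy (Theorem 6).

Several tools are borrowed. Shifted grids come from [18], and proving that local search is near-optimal by summing local exchanges follows [19]. The use of $\bar\partial$ estimates with singular weights follows [20]. Partial balayage is classical [21], and appears as "screening" in the theory of the quantum Hall effect [22]. Charging a competitor slightly for its coefficient norm is standard in frame approximation [23]. The new steps are an exchange rule that tolerates a singular Gram matrix, and the control of cancellation between Gabor atoms.

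Sections 2 and 3 begin with digests for readers who want only the algorithms and their guarantees. Precise statements follow, and the longer proofs are in the appendices.

## 2. A block algorithm for the $L_0$ regularised problem

### 2.1 Digest: the Block Thresholding Algorithm

Fix a length $R\ge1$ and a small $\eta\ge0$, and put

$$p(y)=\lambda\|y\|_0+\eta^2\|y\|^2,\qquad J(y)=\|x-\Phi y\|^2+p(y).$$

A *block* is the set of indices positioned in a cube $Rk+[0,4R]^d$ with $k\in\mathbb Z^d$. The algorithm repeats the following update.

> Choose a block. Minimise $J$ over the coefficients in the block, keeping the others fixed. Accept the result if $J$ falls by more than $\lambda/R$.

The minimisation tries every support within the block and solves a least squares problem for each. For a single unit atom and $\eta=0$, it is hard thresholding at $\sqrt\lambda$. We call $y$ a *fixed point* if no block gives an accepted update.

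For filter banks, blocks of constant size bring every fixed point within a factor $1+\varepsilon$ of the optimum of (1.3). For Gabor frames, blocks of $C_\varepsilon\log(2+\|x\|^2/\lambda)$ atoms suffice when we start from zero. Searching a block then takes polynomial time.

### 2.2 Relationship Between the Fixed Points and the Global Minimum

**Theorem 1.** *Let $0<\varepsilon\le1$ and let $y$ be a fixed point. Assume one of the following.*

*(a) The dictionary is compactly localised, $\eta=0$ and $R\ge C/\varepsilon$.*

*(b) It is exponentially localised and $R\ge C\varepsilon^{-1}\log^{d+1}(2/\eta)$.*

*(c) It is a Gabor frame and $R\ge C\varepsilon^{-1}\log^{1/2}(2/\eta)$.*

*In cases (b) and (c), assume also that $0<\eta\le1$, $\eta\|x\|\le\sqrt\lambda$ and $J(y)\le\|x\|^2$. Then every $z$ satisfies*

$$\|x-\Phi y\|^2+(1-\varepsilon)p(y)\le\|x-\Phi z\|^2+(1+\varepsilon)p(z). \tag{2.1}$$

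The proof is in Appendix A. Its idea is as follows. Let $h=z-y$, and let $\chi_Q$ be restriction to a cube $Q$. The obvious exchange adds $\chi_Qh$ to $y$. This can fail badly, because $h$ may be close to a very large null vector of $\Phi$, and truncation destroys the cancellation. We use instead

$$\chi_Qh+(\chi_QP-P\chi_Q)h.$$

This vector synthesises $\Phi\chi_QPh$, which depends only on $\Phi h$. The extra term is concentrated near the boundary of $Q$, and after hard thresholding it costs few atoms.

### 2.3 Cancellation Between Gabor Atoms

Two difficulties remain for Gabor frames. Case (c) needs a sharp count of the extra atoms. Also, inequality (2.1) charges $z$ for the size of its coefficients, which can be exponentially large in $\|z\|_0$. We handle both with one potential function.

Let $\Gamma\subset\Lambda$ be finite and let $1/2\le\theta<1$. Spread a unit mass over a disc around each point:

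$$\mu=\frac4\pi\sum_{w\in\Gamma}1_{D(w,1/2)}.$$

Partial balayage [21], that is, the solution of an obstacle problem, gives a compactly supported function $u\ge0$. It belongs to $W^{2,q}$ for all $q<\infty$, and almost everywhere

$$\Delta u=(\theta-\mu)1_{\{u>0\}},\qquad \Delta u\le\theta-\mu. \tag{2.2}$$

Put $\Omega_s=\{u>s^2\}$ and $\Omega=\Omega_0$. The set $\Omega$ is the region covered when the mass spreads out to density $\theta$. We write $|\cdot|$ for both area and cardinality. A *cell* is a closed Voronoi cell of $\Lambda$, and $C_0\ge1$ is a constant larger than its diameter.

**Lemma 1.**

*(i) The function $\sqrt u$ is $C$-Lipschitz.*

*(ii) For $s\ge0$ we have $\theta|\Omega_s|\le\int_{\Omega_s}\mu$. In particular, $|\Omega|\le2|\Gamma|$.*

*(iii) We have $\Gamma\subset\overline\Omega$, and $|\Omega\cap D(\zeta,2)|\ge c$ for every $\zeta\in\Omega$.*

The next lemma says that a sum of atoms can be cut stably wherever $u$ is small, however much cancellation occurs elsewhere.

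**Lemma 2.** *Let $A\subset\Lambda$ be finite, and suppose that $u\le s^2$ on the boundary of the union of its cells. Put $v=\sum_{w\in\Gamma}y_w\phi_w$ and $v_A=\sum_{w\in\Gamma\cap A}y_w\phi_w$. Then, with constants depending also on $\theta$,*

$$|\langle v_A,\phi_\zeta\rangle|^2\le Ce^{Cs^2-c\,\mathrm{dist}(\zeta,A)^2}\int|\langle v,\phi_\xi\rangle|^2e^{-c|\xi-\zeta|^2}d\xi .$$

Both lemmata are proved in Appendix B. Appendix C derives two consequences.

**Lemma 3.** *If $h$ is finitely supported and $\sup_\zeta|\langle\Phi h,\phi_\zeta\rangle|\le1$, then*

$$\sum_i\min\Big(1,\sum_j|P_{ij}||h_j|\Big)\le C\|h\|_0 .$$

**Lemma 4.** *Take $\theta=1/2$ and $t\ge3C_0$. Let $W$ be a union of connected components of $\{\mathrm{dist}(\cdot,\Omega)<t\}$. Then $|\Omega\cap W|\le2|\Gamma\cap W|$, and every $v$ spanned by the atoms in $\Gamma\cap W$ satisfies*

$$\sup_{\zeta\notin W}|\langle v,\phi_\zeta\rangle|^2+\int_{\mathbb C\setminus W}|\langle v,\phi_\zeta\rangle|^2d\zeta\le Ce^{-ct^2}\|v\|^2.$$

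*If $v,v'$ belong in this way to disjoint sets $W,W'$, then $|\langle v,v'\rangle|\le Ce^{-ct^2}\|v\|\|v'\|$.*

The main structural result is that very large coefficients are never needed.

**Theorem 2.** *Let $v$ be a combination of $M\ge1$ atoms of a Gabor frame, and let $0<\varepsilon,\delta\le1$. There is a coefficient vector $z$ in the same frame with*

$$\|z\|_0\le(1+\varepsilon)M,\qquad\|v-\Phi z\|\le\delta\|v\|,\qquad\|z\|\le(2M/\delta)^{C_\varepsilon}\|v\|.$$

The proof is in Appendix D.

### 2.4 Bounds on error and sparsity

**Theorem 3.** *In a Gabor frame, let $0<\varepsilon\le1$, $0<\eta\le(2+\|x\|^2/\lambda)^{-C_\varepsilon}$ and $R\ge C_\varepsilon\log^{1/2}(2/\eta)$. Every fixed point with $J(y)\le\|x\|^2$ satisfies, for every $z$,*

$$J(y)\le\|x-\Phi z\|^2+(1+\varepsilon)\lambda\|z\|_0+\varepsilon\lambda\|y\|_0. \tag{2.3}$$

*Proof.* Let $\gamma$ be a small multiple of $\varepsilon$, and put $B=2+\|x\|^2/\lambda$. We first show that, for every $z$,

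$$\|x-\Phi y\|^2+(1-\gamma)p(y)\le\|x-\Phi z\|^2+(1+C\gamma)\lambda\|z\|_0. \tag{2.4}$$

Since $J(y)\le\|x\|^2$, we may assume that $1\le\|z\|_0\le B$ and $\|x-\Phi z\|\le\|x\|$. Apply Theorem 2 to $\Phi z$ with parameters $\gamma$ and $\delta=\gamma/(8B)$. The resulting vector $z'$ satisfies

$$\|x-\Phi z'\|^2\le\|x-\Phi z\|^2+\gamma\lambda,\qquad \eta^2\|z'\|^2\le\gamma\lambda .$$

Theorem 1(c), applied with $\gamma$ and $z'$, now gives (2.4).

Taking $z=y$ in (2.4) shows that $\eta^2\|y\|^2\le\lambda\|y\|_0$ when $\gamma$ is small. Hence $\gamma p(y)\le2\gamma\lambda\|y\|_0$, and (2.3) follows. □

### 2.5 Computational cost

We count arithmetic operations. In a Gabor frame, a *signal of length $N$* is one given as $x=\Phi\hat x$ with $\|\hat x\|_0\le N$ and $\|\hat x\|\le1$. Up to scaling, truncating the dual expansion puts any signal in this form to any desired accuracy.

**Theorem 4.** *Block thresholding minimises (1.3) to within a factor $1+\varepsilon$:*

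*(a) in $2^{C\varepsilon^{-d}}N$ operations, for a compactly localised dictionary of $N$ atoms, given the numbers $\langle x,\psi_i\rangle$;*

*(b) in $(2N/\lambda)^{C_\varepsilon}$ operations, for a Gabor frame, a signal of length $N$ and $\lambda\le1$.*

*Proof.* The accuracy follows from (2.1) or (2.3), used with $\varepsilon/3$.

(a) Start from $y_i=\langle x,\psi_i\rangle$, which has $J\le\lambda N$. At most $NR$ updates are accepted. Each one changes the residual correlations in a bounded number of blocks, and only those blocks need to be examined again. Examining a block costs $2^{CR^d}$ operations.

(b) Start from zero with $\eta=(\lambda/2)^{C_\varepsilon}$ and $R=C_\varepsilon\log^{1/2}(2/\eta)$. At most $CR/\lambda$ updates are accepted. Throughout, $\|y\|_0\le C/\lambda$ and $\|\hat x-y\|\le C/\eta$.

On a block farther than $R$ from the supports of $\hat x$ and $y$, the residual correlations have norm at most $Ce^{-cR^2}/\eta\le\eta^2$. An update there gains at most $\eta^2\le\lambda$ in the quadratic terms and adds at least one atom, so it is never accepted. This leaves $O(N+1/\lambda)$ blocks to examine, each with $2^{CR^2}\le(2/\lambda)^{C_\varepsilon}$ possible supports. □

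## 3. A block algorithm for the M-sparse problem

### 3.1 Digest: Stepping Through Lambda

Start from $y=0$ and $\lambda=\|x\|^2$. Lower $\lambda$ by a small factor, run block thresholding from the current vector, and repeat. Stop as soon as the number of atoms slightly exceeds $M$, or when $\lambda$ becomes negligible. Gradual schedules of this kind are used in [1, 3].

The last update can overshoot by the size of a block. This matters only when $M=O(\log(2/\delta))$. In that case we finish by searching $2^{O(M)}$ candidate supports near the atoms already found.

### 3.2 Bounds on error and sparsity

**Theorem 5.** *Fix a Gabor frame and $0<\varepsilon\le1$. Given a signal $x$ of length $N$, an integer $M\ge1$ and $0<\delta\le1$, one can compute in $(2N/\delta)^{C_\varepsilon}$ operations a vector $y$ with*

$$\|y\|_0\le(1+\varepsilon)M,\qquad\|x-\Phi y\|\le(1+\varepsilon)\sigma_M(x)+\delta.$$

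*If $M\ge C_\varepsilon\log(2/\delta)$, the error is at most $\sigma_M(x)+\delta$.*

The proof is in Appendix E.

## 4. Hardness of exact minimisation

The reductions in [6, 7] encode a hard problem in the dictionary. Here the dictionary is fixed, and the signal alone carries the instance.

**Theorem 6.** *For every Gabor frame there is a constant $C$ such that both of the following tasks are NP-hard. This holds for signals of length $N$ whose coefficients and positions have $O(\log N)$ bits.*

*(a) Given $M$, find $y$ with $\|y\|_0\le M$ and $\|x-\Phi y\|\le\sigma_M(x)+N^{-C}$.*

*(b) Given $\lambda\ge N^{-C}$, minimise (1.3) to within an additive error $N^{-C}$.*

The proof is in Appendix F. Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves the guarantees of Theorem 4(b) or Theorem 5 in time that is also polynomial in $1/\varepsilon$.

## 5. Conclusion

Descent on the $L_0$ cost, as proposed in [1], becomes almost globally optimal in localised dictionaries once neighbouring atoms are updated together. In Gaussian Gabor frames, sparse approximation is NP-hard to solve exactly, and it can be solved in polynomial time with any fixed relative slack.

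These are complexity results, and we make no claim of practical speed. The exponent $C_\varepsilon$ grows rapidly as $\varepsilon\to0$, and the Gabor algorithms are polynomial in $1/\delta$ rather than in $\log(1/\delta)$. The constants for wavelet frames depend on their depth. For general exponentially localised frames, Theorem 1(b) gives only quasi-polynomial block searches and retains the term $\eta^2\|z\|^2$. We leave these restrictions open.

## A. Proof of Theorem 1

**Bounded correlations.** Put $g=\Phi^H(x-\Phi y)-\eta^2y$. For every $v$,

$$J(y+v)-J(y)=-2\,\mathrm{Re}\langle v,g\rangle+\|\Phi v\|^2+\eta^2\|v\|^2+\lambda(\|y+v\|_0-\|y\|_0). \tag{A.1}$$

Optimising coordinate $i$ gains at least $|g_i|^2/2$ in the quadratic terms and adds at most one atom. Hence $\|g\|_\infty\le2\sqrt\lambda$, in analogy with [1, Lemma 2]. Since $\eta^2|y_i|\le\eta\|x\|\le\sqrt\lambda$, we get $|\langle x-\Phi y,\phi_i\rangle|\le3\sqrt\lambda$.

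Let $J^+(z)$ be the right side of (2.1). It suffices to treat $z\ne y$ with $J^+(z)\le\min(\|x\|^2,\inf J^++\lambda)$. For such $z$, the same argument gives $|\langle x-\Phi z,\phi_i\rangle|\le5\sqrt\lambda$. Put

$$h=z-y,\qquad a=Ph,\qquad m_i=\sum_j|P_{ij}||h_j|,\qquad\mathcal N=\sum_i\min(1,m_i/\sqrt\lambda).$$

We have $|\langle\Phi h,\phi_j\rangle|\le8\sqrt\lambda$, $a_i=\langle\Phi h,\psi_i\rangle$ and $\psi_i=\sum_j\langle\psi_i,\psi_j\rangle\phi_j$. Together with $|a_i|\le m_i$, this gives

$$\|a\|_\infty\le C\sqrt\lambda,\qquad\|a\|^2\le C\lambda\mathcal N. \tag{A.2}$$

**Range of interaction.** We choose $t\ge1$ such that

$$\sum_{|i-j|>t}|i-j|\,|P_{ij}||h_j|\le\sqrt\lambda. \tag{A.3}$$

In cases (b) and (c), $\|h\|_0\le2\eta^{-2}$ and $\|h\|\le2\sqrt\lambda\,\eta^{-2}$, so $\|h\|_1\le3\sqrt\lambda\,\eta^{-3}$. The following choices therefore work.

- In (a), take $t=C$. Then $\mathcal N\le C\|h\|_0$.
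- In (b), take $t=C\log(2/\eta)$. Then $\mathcal N\le Ct^d\|h\|_0$.
- In (c), take $t=C\log^{1/2}(2/\eta)$. Since $\Phi h=\Phi a$, (A.2) gives $\sup_\zeta|\langle\Phi h,\phi_\zeta\rangle|\le C\sqrt\lambda$. Lemma 3 then gives $\mathcal N\le C\|h\|_0$.

In every case $R\ge t$.

**Local moves.** Partition $\mathbb R^d$ into cubes $Q$ of side $R$, using a uniformly random shift. Indices $i,j$ lie in different cubes with probability at most $d|i-j|/R$. Let $H$ be the operator that keeps the entries of modulus greater than $\sqrt\lambda$, and define

$$b_Q=(\chi_QP-P\chi_Q)h,\qquad e_Q=b_Q-H(b_Q),\qquad v_Q=\chi_Qh+H(b_Q).$$

By (A.3), $v_Q$ is supported within distance $t$ of $Q$, and hence in a single block. Since $\sum_Qb_Q=0$ and $\Phi P=\Phi$,

$$\sum_Qv_Q=h-\sum_Qe_Q,\qquad\Phi v_Q=\Phi\chi_Qa-\Phi e_Q. \tag{A.4}$$

Let $Z=\sum_{Q,i}\min(1,|b_{Q,i}|/\sqrt\lambda)$. Then

$$\sum_Q\|H(b_Q)\|_0\le Z,\qquad\sum_Q\|e_Q\|_1\le\sqrt\lambda Z,\qquad\sum_Q\|e_Q\|^2\le\lambda Z. \tag{A.5}$$

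To bound $Z$, split the sum $b_{Q,i}=\sum_j(\chi_Q(i)-\chi_Q(j))P_{ij}h_j$ at $|i-j|=t$. The near part vanishes unless $i$ is within $t$ of a face of the grid. It is non-zero for at most $C$ cubes, and its modulus is at most $m_i$. The far part contributes at most $2d/R$ to $\mathbb EZ$, by (A.3). Therefore

$$\mathbb EZ\le C(t\mathcal N+1)/R. \tag{A.6}$$

**Quadratic terms.** By (A.2), $\|\Phi^H\Phi\chi_Qa\|_\infty\le C\sqrt\lambda$. Equations (A.4) and (A.5) then give

$$\sum_Q\|\Phi v_Q\|^2\le\sum_Q\|\Phi\chi_Qa\|^2+C\lambda Z.$$

The sum on the right differs from $\|\Phi a\|^2=\|\Phi h\|^2$ only through pairs of indices in different cubes. By Schur's test, the expected difference is at most $C\|a\|^2/R\le C\lambda\mathcal N/R$.

Let $\beta_i\le m_i$ be the sum of $|P_{ij}||h_j|$ over those $j$ outside the cube of $i$. Then $\sum_Q|b_{Q,i}|\le2\beta_i$, and Schur's test gives $\|\mathbb E\beta\|\le C\|h\|/R$ and $\|m\|\le C\|h\|$. Hence

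$$\mathbb E\sum_Q\|v_Q\|^2\le\|h\|^2+4\sum_i(|h_i|+m_i)\,\mathbb E\beta_i\le(1+C/R)\|h\|^2.$$

**Summation.** The supports satisfy

$$\|y+v_Q\|_0-\|y\|_0\le\|\chi_Qz\|_0-\|\chi_Qy\|_0+\|H(b_Q)\|_0.$$

At most $\|h\|_0+Z$ of the moves are non-zero, and each has $J(y+v_Q)-J(y)\ge-\lambda/R$. Sum (A.1) over $Q$. The linear terms add up to $-2\,\mathrm{Re}\langle h,g\rangle$, with an error of at most $4\lambda Z$. Taking expectations and using (A.6), we obtain

$$J(y)\le J(z)+\frac CR\big(\lambda\|h\|_0+\lambda t\mathcal N+\eta^2\|h\|^2\big).$$

Finally, $p(h)\le2p(y)+2p(z)$. The bounds on $t$, $\mathcal N$ and $R$ thus make the last term at most $\varepsilon(p(y)+p(z))$. This is (2.1). □

## B. Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* (i) We have $|\Delta u|\le C$. On $D(\zeta,r)$, write $u$ as the harmonic function with the same boundary values plus a Green potential. The potential is $O(r^2)$ and has gradient $O(r)$. The harmonic part is non-negative, so its gradient at $\zeta$ is at most $2/r$ times its value there. Thus $|\nabla u(\zeta)|\le2u(\zeta)/r+Cr$ for every $r>0$, which gives $|\nabla u|\le C\sqrt u$.

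(ii) For a non-decreasing Lipschitz function $f$, we have $\int f(u)\Delta u=-\int f'(u)|\nabla u|^2\le0$. Let $f$ increase to the indicator of $(s^2,\infty)$ and use (2.2).

(iii) On $D(w,1/2)$ with $w\in\Gamma$, we have $\Delta u<0$. This disc therefore lies in $\Omega$ up to a null set. That proves the first claim, and also the second when $\mathrm{dist}(\zeta,\Gamma)\le1$.

Otherwise, $u(\xi)-\theta|\xi-\zeta|^2/4$ is harmonic on $\Omega\cap D(\zeta,1/2)$, positive at $\zeta$ and non-positive on $\partial\Omega$. By the maximum principle, $u\ge\theta/16$ at some point with $|\xi-\zeta|=1/2$. By (i), $\Omega$ contains a disc of radius $c$ around that point. □

*Proof of Lemma 2.* Time-frequency shifts are unitary, so we may translate everything and take $\zeta=0$. The Bargmann transform [4] identifies signals with entire functions, with squared norm $\int|F|^2e^{-\pi|\xi|^2}d\xi$. Up to phases and a reflection of the plane, $\langle F,\phi_w\rangle=F(w)e^{-\pi|w|^2/2}$ and $\phi_0=1$.

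We use Hörmander's theorem [24] in the following form. If $\omega-\kappa|\xi|^2$ is subharmonic for some $\kappa>0$, then $\bar\partial U=f$ has a solution with

$$\int|U|^2e^{-\omega}\le\kappa^{-1}\int|f|^2e^{-\omega},$$

whenever the right side is finite.

Let $\ell(\xi)=\log(4|\xi|^2)+1-4|\xi|^2$ on $D(0,1/2)$, and $\ell=0$ elsewhere. Then $\ell\le0$ and $\Delta\ell=4\pi\delta_0-16\cdot1_{D(0,1/2)}$. With $\theta'=(1+\theta)/2$, put

$$\omega(\xi)=\theta'\pi|\xi|^2-4\pi u(\xi)+\sum_{w\in\Gamma}\ell(\xi-w).$$

We have $\omega\le\theta'\pi|\xi|^2$. By (2.2), $\Delta\omega\ge4\pi(\theta'-\theta)>0$.

Let $\chi$ be the indicator of the union of the cells of $A$, mollified at a fixed small scale so that it is constant on a fixed disc around every lattice point. On the support of $\bar\partial\chi$, the sum of the terms $\ell$ is at least $-C$, and $u\le(s+C)^2$ by Lemma 1(i).

Solve $\bar\partial U=\bar\partial\chi$ with the weight $\omega$. Then $G=\chi-U$ is entire. Since $e^{-\omega}$ is not integrable near any point of $\Gamma$, the function $U$ vanishes on $\Gamma$. Hence $G=1_A$ on $\Gamma$, and so $\langle v_A,\phi_0\rangle=\langle v,G\rangle$. Moreover,

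$$\int|G|^2e^{-\theta'\pi|\xi|^2}\le Ce^{Cs^2}\int_{\mathrm{supp}\,\chi}e^{-\theta'\pi|\xi|^2}\le Ce^{Cs^2-c\,\mathrm{dist}(0,A)^2}.$$

By the Cauchy–Schwarz inequality, $|\langle v,G\rangle|^2$ is at most this integral times $\int|\langle v,\phi_\xi\rangle|^2e^{-(1-\theta')\pi|\xi|^2}d\xi$. □

## C. Proofs of Lemma 3 and Lemma 4

*Proof of Lemma 3.* Take $\Gamma=\mathrm{supp}\,h$ and $\theta=1/2$. Lemma 2 with $A=\{w\}$ and $\zeta=w$, together with Lemma 1(i), gives $|h_w|\le Ce^{Cu(w)}$.

Put $r_w=C_1\sqrt{u(w)}$ with $C_1$ large. If $i$ lies in none of the discs $D(w,r_w)$, then (1.2) gives

$$\sum_w|P_{iw}||h_w|\le C\sum_{w\in\Gamma}e^{-c|i-w|^2}.$$

These indices contribute at most $C|\Gamma|$ in total.

By Vitali's lemma, there is a disjoint subfamily of the discs whose triples cover all of them. Each selected disc contains $D(w,c\sqrt{u(w)})$, which lies in $\Omega$. The number of remaining indices is therefore at most

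$$C\sum_{\text{selected}}(1+r_w^2)\le C(|\Gamma|+|\Omega|)\le C|\Gamma|.\qquad\square$$

*Proof of Lemma 4.* The function $u1_W$ has compact support in $W$, so $\int_W\Delta u=0$. By (2.2), $|\Omega\cap W|/2=\int_{\Omega\cap W}\mu\le|\Gamma\cap W|$.

Let $A$ consist of the lattice points within $C_0$ of $\Omega\cap W$. Then $v_A=v$, and $u$ vanishes on the boundary of the union of the cells of $A$. For $\zeta\notin W$ we have $\mathrm{dist}(\zeta,A)\ge t-C_0$. Lemma 2 with $s=0$ gives the pointwise bound, and integrating it over $\zeta\notin W$ gives the integral bound.

For the last claim, split the integral (1.1) for $\langle v,v'\rangle$ into $W$ and its complement, and apply the Cauchy–Schwarz inequality to each part. □

## D. Proof of Theorem 2

Assume $\|v\|=1$ and $\varepsilon\le1/2$. We construct at most $(1+6\varepsilon)M$ atoms, which suffices after rescaling $\varepsilon$. In this proof, $C$ and $c$ may depend on $\varepsilon$, but not on a large constant $K$ that is fixed at the end. Let $\Gamma$ index the $M$ atoms, and take $\theta=1-\varepsilon$.

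**A level set with a thin collar.** For $s\ge1$ let

$$E_s=\{\zeta\notin\Omega_s:\mathrm{dist}(\zeta,\Omega_s)\le3Ks\}.$$

Take a maximal $s$-separated subset of $\partial\Omega_s$. The discs of radius $(3K+1)s$ around its points cover $E_s$. By Lemma 1(i), the discs of radius $cs$ around them are disjoint and lie in $\{s/2<\sqrt u<2s\}$. Hence

$$|E_s|\le CK^2\,\big|\{s/2<\sqrt u<2s\}\big|.$$

Put $s_0^2=1+\log(2M/\delta)$. For $s=s_0,4s_0,16s_0,\dots$, the sets on the right are disjoint subsets of $\Omega$, and $|\Omega|\le2M$. So there is an $s$ with

$$s_0\le s\le4^{CK^2}s_0,\qquad|E_s|\le\varepsilon M. \tag{D.1}$$

**Cutting the sum.** Let $A$ and $A'$ be the sets of lattice points within $C_0$ and within $Ks$ of $\Omega_s$, respectively. Their cells lie in $\Omega_s\cup E_s$, so $|A|\le|A'|\le CM$. Lemma 1(ii) gives

$$|\Gamma\cap A|\ge(1-\varepsilon)|\Omega_s|. \tag{D.2}$$

The cell of a point outside $A$ does not meet $\Omega_s$. Lemma 2, applied to single points, therefore bounds each coefficient of $v$ on $\Gamma\setminus A$ by $Ce^{Cs^2}$. We keep these terms unchanged.

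Lemma 2 also applies to $A$ itself. Combined with (1.1) and (1.2), it gives

$$|\langle v_A,\psi_w\rangle|\le Ce^{Cs^2-c\,\mathrm{dist}(w,A)^2}.$$

Thus $v_A$ is within $CMe^{Cs^2-cK^2s^2}$ of

$$\sum_{w\in A'}\langle v_A,\psi_w\rangle\phi_w. \tag{D.3}$$

**Removing the redundancy.** Let $\Lambda'$ be a square lattice of density $1+\varepsilon$. Let $X$ be the span of its atoms within $2Ks$ of $\Omega_s$. Counting cells gives

$$\dim X\le(1+\varepsilon)(|\Omega_s|+\varepsilon M). \tag{D.4}$$

By (1.2) for $\Lambda'$, each $\phi_w$ with $w\in A'$ is within $Ce^{-cK^2s^2}$ of $X$.

Project these atoms onto $X$. Among the projections, choose a basis of their span with maximal volume, indexed by $A''\subset A'$. By Cramer's rule, every projection is a combination of this basis with coefficients of modulus at most one. Hence each $\phi_w$ with $w\in A'$ is within $CMe^{-cK^2s^2}$ of the same combination of the original atoms in $A''$.

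Substitute these combinations into (D.3). We obtain a vector $z$ supported on $(\Gamma\setminus A)\cup A''\subset\Lambda$, with

$$\|v-\Phi z\|\le CM^2e^{Cs^2-cK^2s^2},\qquad\|z\|\le CM^2e^{Cs^2}.$$

For $K$ large in terms of $\varepsilon$ and $\Lambda$, the first bound is at most $\delta$. By (D.1), the second is then at most $(2M/\delta)^{C_\varepsilon}$. Finally, (D.2) and (D.4) give

$$\|z\|_0\le M+2\varepsilon|\Omega_s|+2\varepsilon M\le(1+6\varepsilon)M.\qquad\square$$

## E. Proof of Theorem 5

We may assume $M\le N$ and $x\ne0$. Write $\sigma=\sigma_M(x)$ and $\gamma=\varepsilon/20$. A budget $M'$ with $M\le M'\le C_\varepsilon M$ is chosen below.

Run block thresholding at the successive levels $\lambda_k=(1+\gamma)^{-k}\|x\|^2$, starting from the fixed point $y^0=0$. Interrupt the run as soon as the current vector has at least $M'$ atoms. Otherwise, stop after completing the first level with $\lambda_kM'\le\delta^2$.

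Use $\eta=(\delta/2M)^{C_\varepsilon}$ and the corresponding $R$ throughout, so that Theorem 3 holds with $\gamma$ at every level. A block then has $b\le C_\varepsilon\log(2M/\delta)$ atoms, and the run takes polynomial time as in Theorem 4(b). Each completed level gives a fixed point $y^k$ with fewer than $M'$ atoms and

$$J_{\lambda_k}(y^k)\le\sigma^2+\lambda_k\big((1+\gamma)M+\gamma M'\big). \tag{E.1}$$

If the run is interrupted during level $k+1$, at a vector $\tilde y$, then

$$\|x-\Phi\tilde y\|^2+\frac{\lambda_kM'}{1+\gamma}\le J_{\lambda_k}(y^k). \tag{E.2}$$

**The case $M\ge C_\varepsilon\log(2/\delta)$.** Take $M'=\lceil(1+10\gamma)M\rceil$, so that $(1+\gamma)M+\gamma M'\le M'/(1+\gamma)$. If the run is interrupted, (E.1) and (E.2) give $\|x-\Phi\tilde y\|\le\sigma$. If it is not, the final squared error is at most $\sigma^2+\delta^2$. In both cases the output has at most $M'+b\le(1+\varepsilon)M$ atoms.

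**The case $M<C_\varepsilon\log(2/\delta)$.** Take $M'=\lceil M/\gamma\rceil$. Let $y$ be the fixed point of the last completed level $\lambda$, and put $r=x-\Phi y$ and $\tau^2=2\sigma^2+\delta^2$. Either the stopping rule or (E.1) and (E.2) give $\lambda M'\le\tau^2$. Then (E.1) gives $\|r\|\le\tau$.

Apply (2.3) to competitors obtained by adding at most $M$ terms to $y$. This shows that every combination $f$ of at most $M$ atoms satisfies

$$\|r-f\|^2\ge\|r\|^2-4\gamma\tau^2. \tag{E.3}$$

Choose $z$ with $\|z\|_0\le M$ and $\|x-\Phi z\|^2\le\sigma^2+\gamma\tau^2\le\tau^2$. Apply Lemma 4 to $\Gamma=\mathrm{supp}\,y\cup\mathrm{supp}\,z$, with a constant $t$ such that $Ce^{-ct^2}\le\gamma$. Let $W$ be the union of the components that meet $\mathrm{supp}\,y$, and let $z'$ be the restriction of $z$ to $W$.

Put $v=\Phi(z'-y)$ and $f=\Phi(z-z')$. Then $|\langle v,f\rangle|\le\gamma\|v\|\|f\|$ and $\|v+f\|\le2\tau$, so $\|v\|\|f\|\le3\tau^2$. By (E.3),

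$$\|x-\Phi z\|^2-\|x-\Phi z'\|^2=\|r-f\|^2-\|r\|^2+2\,\mathrm{Re}\langle v,f\rangle\ge-10\gamma\tau^2.$$

Hence $\|x-\Phi z'\|^2\le\sigma^2+11\gamma\tau^2\le((1+\varepsilon)\sigma+\delta)^2$.

It remains to find the support of $z'$. By Lemma 1, $\Omega$ is covered by $C|\Gamma|$ discs of radius four. So at most $C_\varepsilon M'$ cells meet $W$. In the adjacency graph of the cells, which has bounded degree, each component of this set of cells contains a point of $\mathrm{supp}\,y$.

Such a set is specified by closed walks from the points of $\mathrm{supp}\,y$, of total length at most $C_\varepsilon M'$. Enumerate all these sets and all their subsets of size at most $M$, solve the least squares problem on each subset, and return the best. There are $2^{C_\varepsilon M'}\le(2/\delta)^{C_\varepsilon}$ candidates, and one of them is $\mathrm{supp}\,z'$. □

## F. Proof of Theorem 6

**The graph.** We follow the geometric reduction in [25]. Maximum independent set is NP-hard for planar graphs of degree at most three. Such graphs can be drawn in polynomial time on an integer grid of polynomial size, with edges as internally disjoint grid paths.

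Scale the drawing by ten and subdivide each path into unit steps. Where necessary, divide one segment of length ten into eleven equal steps instead, so that every path has an even number of interior points. This raises the independence number by exactly half the number of inserted points. In the new graph, adjacent vertices are at distance between $10/11$ and $1$, and all other pairs are at distance more than $1.28$.

Let $N$ be the number of vertices, which we may assume is large. Scale by $L=K\sqrt{\log N}$, with $K$ a large constant, and round to $\Lambda$. This gives a vertex set $V\subset\Lambda$. Put $\rho=e^{-\pi L^2/2}=N^{-\pi K^2/2}$. By (1.1), the inner products between distinct atoms of $V$ have modulus in $[\rho^{1.03},\rho^{0.81}]$ on edges, and at most $\rho^{1.6}$ otherwise.

**The signal.** Multiply the atoms by phases so that on every edge the real part of the inner product is at least half its modulus. To do this, leave the original vertices unchanged and spread the total phase of each path evenly over its ten or more steps. Let $I+E$ be the resulting Gram matrix on $V$, and set

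$$x=\sum_{w\in V}\big((I-E)\mathbf 1\big)_w\,\phi_w.$$

Then $\langle x,\phi_w\rangle=1+O(N^2\rho^{1.6})$ for $w\in V$.

For finite $T\subset\Lambda$, let $G(T)$ be the squared norm of the projection of $x$ onto the span of the atoms in $T$. For $T\subset V$, expanding the inverse Gram matrix gives

$$G(T)=|T|-\sum_{w,w'\in T}E_{ww'}+O(N^3\rho^{1.6}).$$

Thus $G(T)=|T|+O(N^3\rho^{1.6})$ if $T$ is independent, while $G(T)\le|T|-\rho^{1.03}/2$ if $T$ contains an edge.

**Other atoms do not help.** Suppose that $T\not\subset V$ and $|T|\le2N$. We claim that $G(T)\le|T|-c$.

Apply Lemma 4 with $\Gamma=T$ and $t=L/K'$. Choose the constant $K'$ large first, and then $K$ so large that all the errors $Ce^{-ct^2}$ are below $N^{-20}$. For each component $W$, put $m_W=|T\cap W|$ and $n_W=|V\cap W|$. Lemma 4 gives $m_W\ge1$.

Suppose $n_W\ge2$. Since $W$ is connected, it meets every circle of radius $4jt\le0.3L$, $j=1,2,\dots$, around each $w\in V\cap W$. There is a point of $\Omega\cap W$ within distance $t$ of each such circle. Lemma 1(iii) then gives

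$$|\Omega\cap W\cap D(w,0.4L)|\ge cK'\ge4.$$

The discs $D(w,0.4L)$ are disjoint, so Lemma 4 gives $m_W\ge2n_W$. It follows that $n_W\le m_W-1$ whenever $m_W\ge2$, and that $n_W\le1$ when $m_W=1$.

By the pointwise bound in Lemma 4, vertices outside $W$ contribute negligibly to $G(T\cap W)$. Hence $G(T\cap W)\le n_W+o(1/N)$. If $T\cap W$ is a single point outside $V$, then (1.1) gives the better bound $1-c$. The spans belonging to different components are almost orthogonal, so

$$G(T)\le\sum_WG(T\cap W)+o(1).$$

Since $T\not\subset V$, some component has either $m_W\ge2$ or a single point outside $V$. The claim follows.

**The two problems.** For $M\le N$, we have $\sigma_M(x)^2=\|x\|^2-\sup_{|T|=M}G(T)$. This is at most $\|x\|^2-M+O(N^3\rho^{1.6})$ if there is an independent set of size $M$. Otherwise it is at least $\|x\|^2-M+\rho^{1.03}/2$.

For problem (1.3), take $\lambda=1-\rho^{1.3}$. Supports with more than $2N$ points cost more than the empty support. By the estimates above, so do all supports that are not independent subsets of $V$. The minimum is therefore

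$$\|x\|^2-\rho^{1.3}\alpha+O(N^3\rho^{1.6}),$$

where $\alpha$ is the independence number.

For large $K$, both gaps are inverse polynomial in $N$ and dominate the error terms. Finally, divide $x$ by $2\sqrt N$ and $\lambda$ by $4N$, and round to $O(\log N)$ bits. The gaps remain inverse polynomial. □
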